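\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Qb}{\mathcal{Q}_B}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Cost}{\mathtt{Cost}}
\newcommand{\xr}{\bx^{\mathrm{rand}}}
\newcommand{\xn}{\bx^{\mathrm{new}}}
\newcommand{\npre}{n^{\mathrm{pre}}}
\newcommand{\nsuf}{n^{\mathrm{suf}}}

\begin{document}

\title{A Short Proof of the Asymptotic Optimality of TL-RRT$^*$ for Problems with a Robust Optimum}
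\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling-based planners for Linear Temporal Logic (LTL) tasks avoid discrete abstractions, but their guarantees rest on long proofs. For the algorithm TL-RRT$^*$ of Luo, Kantaros and Zavlanos, completeness and optimality are proved separately, and the second proof imports the analysis of RRT$^*$. We give one short, self-contained argument for both. With unbiased sampling, the algorithm is probabilistically complete if some path that satisfies the task is stable under small perturbations and skips no label between waypoints. It is asymptotically optimal if the optimal cost in the product automaton is approached by such paths, and the automaton can follow them in arbitrarily short steps. These conditions make explicit the robustness that the original proof uses; the two assumptions printed with the original theorems do not suffice alone. The convergence is almost sure, covers both prefix and suffix, and holds for every positive constant in the connection radius. The argument extends to biased sampling with any radius, provided that each node is extended towards a uniform sample with probability at least inversely proportional to the tree size, and that cycles are closed as in the unbiased algorithm.
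\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ampling}-based motion planners search a continuous space by connecting random configurations. For navigation to a goal, RRT~\cite{kuffner} finds feasible paths, and RRT$^*$~\cite{karaman} finds paths whose cost approaches the optimum. Tasks such as sequencing and surveillance are written in Linear Temporal Logic (LTL)~\cite{baier}, and a planner for them must also track the state of an automaton. Vasile and Belta~\cite{vasile} do this on a sparse random graph. The algorithm TL-RRT$^*$ of Luo, Kantaros and Zavlanos~\cite{luo} grows trees in the product of the configuration space and a B\"uchi automaton. Their main results state that it is probabilistically complete and asymptotically optimal~\cite[Thms.~VI.3 and VI.5]{luo}.

The two results have different proofs. Completeness is derived, through three lemmas and three propositions, from the decay of the expected distance between the tree and a reachable state. Optimality is based on the work of Solovey \emph{et al.}~\cite{solovey}, who repaired the analysis in~\cite{karaman}. Theirs is the simplest earlier proof for RRT$^*$ that we know; see also the survey~\cite{bekris}. It covers a good path with shrinking balls and has three probabilistic stages. A warm-up stage uses the completeness of RRT to show that steering eventually leaves the samples near the path unchanged. Each ball is then given its own time window, and a union bound shows that every ball is hit during its window. Finally, a second family of smaller balls shows that the resulting path does not zigzag. To this, \cite{luo} adds a treatment of the balls that are cut by region boundaries.

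Related to our argument are the analyses that follow a \emph{fixed} chain of balls. Kleinbort \emph{et al.}~\cite{kleinbort} prove the completeness of RRT by counting the iterations that carry the tree from one ball to the next. Li \emph{et al.}~\cite{li} prove that extending uniformly chosen nodes is asymptotically optimal, using the divergence of the harmonic series. We borrow the first idea throughout and the second for biased sampling. Such inductions need nodes to stay in the tree, as Moncton and Frew~\cite{moncton} point out, and TL-RRT$^*$ never removes one. The need to hit the shrinking balls in order, and the resulting exponent in the radius, come from~\cite{solovey}.

This paper makes three contributions. First, we observe that the counting argument of~\cite{kleinbort}, applied to a shrinking chain, replaces all three stages of~\cite{solovey}. Since only the total number of hits matters, the balls can be much smaller than their spacing, and the triangle inequality then controls the cost. Second, we show that a short edge between two such balls extends to a perturbation of a long edge, so that region boundaries need no separate probability estimate. Third, we deduce completeness and optimality from one proposition, which also covers the suffix tree and its random root. The only outside results used are two textbook facts about LTL.

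Our theorems assume a stable, respectively robust, path in the sense of Definition~\ref{def:robust}. This is a precise form of the properties that the optimality proof in~\cite{luo} takes for granted. Some such hypothesis is unavoidable, since the theorems fail under a literal reading of the two assumptions printed there. For biased sampling we treat the model of Section~\ref{sec:biased}, which omits three heuristics of~\cite{luo}.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the setting, and Sections~\ref{sec:alg} and~\ref{sec:biased} recall the algorithm. Section~\ref{sec:corr} states the results, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:concl} concludes. The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}
Let $\phi$ be an LTL formula, without the `next' operator, over a finite set $\mathcal{AP}$ of atomic propositions. It is interpreted over infinite words with letters in $2^{\mathcal{AP}}$.

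\begin{defn}[NBA]
A \emph{Nondeterministic B\"uchi Automaton} $B$ has a finite state set $\Qb$, an initial state $q^0$, a set of accepting states, and transitions $q\xrightarrow{a}q'$ with $a\in2^{\mathcal{AP}}$. It accepts $a_0a_1\cdots$ if some run $q^0\xrightarrow{a_0}q_1\xrightarrow{a_1}\cdots$ visits accepting states infinitely often.\footnote{As in~\cite{luo}, several initial states are handled by running the algorithm once for each.}
\end{defn}

We use two standard facts~\cite{baier}. Some NBA accepts exactly the words that satisfy $\phi$, and we let $B$ be any such NBA. Moreover, since $\phi$ has no `next' operator, a word that satisfies $\phi$ still does so after each letter is repeated a finite, positive number of times.

\section{Problem Formulation}\label{sec:problem}
A team of $N$ robots moves in the free part $\mathcal{W}_{\mathrm{free}}$ of a compact workspace in $\mathbb{R}^d$, which contains finitely many closed regions $\ell_j$ of arbitrary shape. The configuration space is $\X=\mathcal{W}_{\mathrm{free}}^N\subset\mathbb{R}^D$, where $D=dN$, and the team starts at $\bx^0$. The proposition $\pi_i^{\ell_j}$ holds when robot $i$ is in $\ell_j$, and the \emph{label} $L(\bx)$ is the set of propositions that hold at $\bx$. We write $\Ball_\rho(\bx)$ for a closed Euclidean ball, $\mu$ for Lebesgue measure, $\zeta$ for the volume of the unit ball, and $\len$ for Euclidean length.

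There is a \emph{transition} $\bx\to\bx'$ if the segment from $\bx$ to $\bx'$ lies in $\X$ and no robot crosses the boundary of any region more than once, that is, no proposition changes its truth value more than once along the segment. A subsegment of a transition is again a transition.

\begin{defn}[PBA]
The \emph{Product B\"uchi Automaton} has state set $\X\times\Qb$, and $(\bx,q)\to_P(\bx',q')$ if $\bx\to\bx'$ and $q\xrightarrow{L(\bx)}q'$. The state $(\bx,q)$ is accepting if $q$ is.
\end{defn}

A \emph{plan} $\tau$ is a path $(\bx_0,q_0),\dots,(\bx_b,q_b)$ in the PBA that starts at $(\bx^0,q^0)$, together with an index $a<b$ such that $(\bx_a,q_a)=(\bx_b,q_b)$ is accepting. The \emph{prefix} $\tau^{\mathrm{pre}}$ runs from index $0$ to $a$. The \emph{suffix} $\tau^{\mathrm{suf}}$ runs from $a$ to $b$ and is repeated forever, which produces a word that satisfies $\phi$. For a fixed weight $w\in[0,1]$, the cost is
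\begin{equation}\label{eq:cost}
J(\tau)=w\len(\tau^{\mathrm{pre}})+(1-w)\len(\tau^{\mathrm{suf}}).
\end{equation}

\begin{problem}
Find plans whose cost approaches $J^*=\inf_\tau J(\tau)$, the infimum being taken over all plans.
\end{problem}

\section{Sampling-Based Control Synthesis}\label{sec:alg}
This section recalls TL-RRT$^*$ from~\cite[Sec.~IV]{luo}.

\subsection{Construction of Trees}
A tree starts from a root in $\X\times\Qb$ with $\Cost$ zero. Given a step size $\eta>0$ and a constant $\gamma>0$, the connection radius for a tree with $\nu$ distinct positions is
\begin{equation}\label{eq:r}
r(\nu)=\min\Big\{\gamma\Big(\frac{\log\nu}{\nu}\Big)^{\frac1{D+1}},\,\eta\Big\}.
\end{equation}
One iteration consists of the following steps.
\begin{enumerate}
\item \emph{Sample.} Draw $\xr$, independently of the past, from a density that is at least $\lambda>0$ on $\X$.
\item \emph{Steer.} From the tree position nearest to $\xr$, move towards $\xr$ until it is reached or a distance $\eta$ is covered. Call the result $\xn$. If $\xn\notin\X$, sample again.
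\item \emph{Near.} Collect the nodes at that nearest position and the nodes within distance $r(\nu)$ of $\xn$.
\item \emph{Extend.} For every $q\in\Qb$, add the node $(\xn,q)$ if some collected node has a PBA transition to it. Among those nodes, its parent minimizes $\Cost$ plus the distance to $\xn$, and this minimum is its $\Cost$.
\item \emph{Rewire.} Make each new node the parent of every collected node to which it has a PBA transition, whenever this lowers the $\Cost$ of that node.
\end{enumerate}
Nodes are never removed and their $\Cost$ never increases. The $\Cost$ of a node is always at least that of its parent plus the length of the edge between them. It therefore bounds the length of the tree path from the root, whether or not a decrease is passed on to descendants.

\subsection{Construction of Prefix and Suffix Plans}\label{sec:suffix}
The prefix tree is grown from $(\bx^0,q^0)$ for $\npre$ iterations. From each of its accepting nodes, a suffix tree is grown for $\nsuf$ iterations. Every node of a suffix tree that has a PBA transition to the root, including the root itself, closes a cycle and so defines a plan. The output $\tau_{\npre,\nsuf}$ is the plan among these that minimizes~\eqref{eq:cost}, as in~\cite[Sec.~IV-C]{luo}. Its cost is $\infty$ if there is none.

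We give each tree its own infinite sequence of independent samples, so that all budgets share one probability space, and put
\[
J_n=\sup\big\{J(\tau_{\npre,\nsuf}) : \npre\ge n,\ \nsuf\ge n\big\}.
\]
The sequence $J_n$ is nonincreasing, and every output costs at least $J^*$.

\section{Biased Sampling}\label{sec:biased}
The biased algorithm first selects a node at random and then draws $\xr$. It steers from the selected node, and that node replaces the nearest nodes in step~3. We use the following model.

\begin{asmp}[Biased model]\label{asmp:bias}
There is $\lambda'>0$ with the following property. Given the past, for every node in the current node set $\mathcal{V}$ and every ball $A\subset\X$, the first draw of an iteration selects that node and has $\xr\in A$ with probability at least $\lambda'\mu(A)/|\mathcal{V}|$. Cycles are closed as in Section~\ref{sec:suffix}.
\end{asmp}

The sampler analyzed in~\cite[Apps.~B and D]{luo} has this property. It splits $\mathcal{V}$ into two classes and picks each with probability at least $1-p_{\mathrm{closest}}>0$. In a class of size $s\ge2$, it selects the $i$-th node with probability at least
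\[
\sum_{k\ge i}\frac1{ks}\Big(1-\frac1s\Big)^{k-1}\ge\sum_{k=s}^{2s-1}\frac1{2s^2}\cdot\frac1{16}=\frac1{32s}.
\]
The sample is then uniform with probability $(1-y_{\mathrm{rand}})^N>0$. Here $p_{\mathrm{closest}}$ and $y_{\mathrm{rand}}$ are the bias parameters of~\cite{luo}.

The description in~\cite[Sec.~V]{luo} also skips nodes without suitable successors in the NBA, lets robots idle, and closes cycles by auxiliary runs of RRT$^*$. We make no claim about these three heuristics.

\section{Correctness and Optimality}\label{sec:corr}
We first define the continuous paths with which the output is compared.

\begin{defn}[Route]
A \emph{route} is a path $\sigma:[0,\infty)\to\X$ with $\sigma(0)=\bx^0$ that is affine on $[k,k+1]$ for $k=0,1,\dots$, together with a real $T\ge0$ and an integer $S\ge1$ such that $\sigma(t+S)=\sigma(t)$ for $t\ge\lfloor T\rfloor$. Its cost is
\[
J(\sigma)=w\len(\sigma|_{[0,T]})+(1-w)\len(\sigma|_{[T,T+S]}).
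\]
It \emph{satisfies} $\phi$ if the word $L(\sigma(0))L(\sigma(1))\cdots$ does.
\end{defn}

\begin{defn}[Stable and robust routes]\label{def:robust}
A route is \emph{stable} if there is $\delta>0$ such that, for every $k$:
\begin{enumerate}
\item[(i)] $L$ is constant on $\Ball_\delta(\sigma(k))$, and $\bu\to\bv$ for all $\bu\in\Ball_\delta(\sigma(k))$ and $\bv\in\Ball_\delta(\sigma(k+1))$;
\item[(ii)] $L(\sigma(t))$ changes at most once on $[k,k+1]$, and only at the midpoint.
\end{enumerate}
A stable route is \emph{robust} if, in addition:
\begin{enumerate}
\item[(iii)] for every $h>0$, some plan has positions $\bx_j=\sigma(t_j)$, where $t_0=0$, $0\le t_{j+1}-t_j\le h$, $T\le t_a\le T+h$ and $t_b=t_a+S$.
\end{enumerate}
\end{defn}

Thus the waypoints can be perturbed, no label is skipped between them, and the automaton can follow the route in short steps. Placing the label changes at midpoints is a normalization.

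\begin{asmp}[Robust optimum]\label{asmp:rob}
The cost $J^*$ is finite, and for every $\epsilon>0$ some robust route has $J(\sigma)\le J^*+\epsilon$.
\end{asmp}

\begin{rem}
Assumptions VI.1 and VI.2 of~\cite{luo} say that the regions have positive measure and that the reachable product states form a relatively open set. The optimality proof~\cite[App.~C]{luo} works with three further properties. It takes a near-optimal path with positive clearance from the obstacles. It takes the region boundaries to meet this path in finitely many places, one at a time, and to be locally flat there. It also takes closely spaced points of the path to form a path in the PBA.

The last property is~(iii), and conditions (i) and (ii) formalize the first two. Indeed, consider a polygonal path with positive clearance whose vertices, including $\bx^0$, avoid the boundaries. Suppose that it meets them finitely often, each time transversally at a point of a single $C^1$ boundary. Make each crossing the midpoint of a short segment. Small perturbations of that segment still cross exactly once, and all other segments keep a positive distance from the boundaries. Hence the route is stable. We do not otherwise use Assumptions VI.1 and VI.2 of~\cite{luo}, or any smoothness of the regions.
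\end{rem}

\subsection{Probabilistic Completeness}
\begin{thm}[Completeness with Unbiased Sampling]\label{thm:comp}
Let $\gamma,\eta>0$, and suppose that some stable route satisfies $\phi$. Then, with probability one, TL-RRT$^*$ returns a plan for all sufficiently large $\npre$ and $\nsuf$.
\end{thm}

The proof is in Appendix~\ref{app:comp}. It subdivides the route into $O(m)$ steps and surrounds the subdivision points by balls of radius $\beta/m$, with $\beta$ small. The tree advances whenever a sample hits the next ball, which has probability of order $m^{-D}$. It therefore traverses the chain in $O(m^{D+1})$ iterations. During that time, the radius~\eqref{eq:r} is large compared with the spacing of the balls.

\subsection{Asymptotic Optimality}
The path found in this way is longer than the chain of centers by only $O(\beta)$. This gives the main theorem, which is proved in Appendix~\ref{app:opt}.

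\begin{thm}[Optimality with Unbiased Sampling]\label{thm:opt}
Let $\gamma,\eta>0$. For every robust route $\sigma$ and every $\epsilon>0$, there is $c>0$ such that, for all large $n$,
\begin{equation}\label{eq:rate}
\mathbb{P}\big(J_n>J(\sigma)+\epsilon\big)\le2\exp\big(-c\,n^{1/(D+1)}\big).
\end{equation}
Under Assumption~\ref{asmp:rob}, $J(\tau_{\npre,\nsuf})\to J^*$ almost surely as $\npre,\nsuf\to\infty$. In particular, if also $J^*>0$, then for every $\epsilon>0$,
\begin{equation}\label{eq:opt}
\lim_{\npre,\nsuf\to\infty}\mathbb{P}\big(J(\tau_{\npre,\nsuf})\le(1+\epsilon)J^*\big)=1.
\end{equation}
\end{thm}

Equation~\eqref{eq:opt} is the conclusion of~\cite[Thm.~VI.5]{luo}.\footnote{For $J^*=0$, \eqref{eq:opt} would demand a cost of exactly zero. This has probability zero when $w>0$ and $q^0$ is not accepting.} There, $\gamma$ must exceed a threshold that depends on the unknown $J^*$. Here no threshold is needed. The next result, proved in Appendix~\ref{app:bias}, corresponds to~\cite[Cors.~VI.4 and VI.6]{luo}.

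\begin{cor}[Biased Sampling]\label{cor:bias}
Let Assumption~\ref{asmp:bias} hold, with $\eta>0$ and any connection radius, including zero. If some stable route satisfies $\phi$, then almost surely the biased algorithm returns a plan for all sufficiently large budgets. Under Assumption~\ref{asmp:rob}, the cost of its output tends to $J^*$ almost surely.
\end{cor}

\section{Counterexamples}\label{sec:ex}
Three examples explain the hypotheses. Each has one robot in $[0,3]\times[0,1]$, regions $\ell_1=[0,1]^2$ and $\ell_2=[2,3]\times[0,1]$, the start $\bx^0=(\frac12,\frac14)$, and uniform sampling. In the first two, every product state is reachable and a plan exists, so Assumptions VI.1 and VI.2 of~\cite{luo} hold. Yet almost surely no plan is returned.

\subsection{A corridor of zero width}
Let $\phi=\Diamond\pi_1^{\ell_2}$. Take the two-state NBA in which both states have a self-loop on every letter and $\pi_1^{\ell_2}$ leads to the accepting state. Let the obstacle be $(1,2)\times([0,1]\setminus\{\frac12\})$. An edge that leaves $\ell_1$ must lie on the horizontal line at height $\frac12$, and almost surely no node does. This is the familiar reason for requiring clearance~\cite{karaman}.

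\subsection{An edge that skips a label}
Remove the obstacle, and let $\eta<1$ and $\phi=\pi_1^{\ell_1}\,\mathcal{U}\,\pi_1^{\ell_2}$. Use the same NBA, with the initial self-loop now requiring $\pi_1^{\ell_1}$. Plans with positive clearance exist, but each prefix jumps from $\ell_1$ to $\ell_2$ in one step of length at least $1$. Tree edges have length at most $\eta$. Hence clearance alone is not enough.

\subsection{An automaton that needs two rounds}
Again with no obstacle, let $\phi=\square\Diamond\pi_1^{\ell_1}\wedge\square\Diamond\pi_1^{\ell_2}$ and $w=0$. Let $B$ wait for $\ell_1,\ell_2,\ell_1,\ell_2$ in turn, pass through its accepting state, and start again. This NBA accepts exactly the words that satisfy $\phi$. Every plan costs at least $4$, whereas stable routes that satisfy $\phi$ have costs arbitrarily close to $2$. Hence $J^*$ must refer to the PBA, and~\eqref{eq:rate} fails without condition~(iii). The dependence of shortest accepted cycles on the automaton is well known in model checking~\cite{schuppan}.

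\section{Conclusion}\label{sec:concl}
We proved that TL-RRT$^*$ is probabilistically complete when a stable route satisfies the task, and asymptotically optimal when the optimum is robust. Both results, and their versions for the biased model of Assumption~\ref{asmp:bias}, come from counting hits along one chain of small balls. For unbiased sampling, the argument does not cover the smaller radius with exponent $1/D$ that is used in some experiments of~\cite{luo}.

\appendices

\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}
Fix a stable route $\sigma$ with constant $\delta$. Let $\Lambda$ be the greatest length of its segments, and let $C=(\lfloor T\rfloor+S)|\Qb|$. For an odd integer $m\ge1$ and $0<\beta\le\delta/7$, put
\[
\bz_i=\sigma(i/m)\quad(i\ge0),\qquad\rho=\beta/m.
\]
A \emph{grid path} is a path in the PBA in which every step goes from some position $\bz_i$ to $\bz_i$ or $\bz_{i+1}$. A \emph{grid plan} is a plan that is a grid path. At most $Cm$ product states have a position on the grid. By deleting loops, which does not increase the cost, we always arrange that the prefix and the suffix of a grid plan have at most $Cm$ steps each.

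\begin{lem}\label{lem:geo}
The label is constant on each ball $\Ball_\rho(\bz_i)$, and $\by\to\by'$ for all $\by\in\Ball_\rho(\bz_i)$ and $\by'\in\Ball_\rho(\bz_i)\cup\Ball_\rho(\bz_{i+1})$.
\end{lem}
\begin{IEEEproof}
Let $k$ be an integer and $k\le s<t\le k+1$, with $t-s\ge1/(3m)$. Let $\by=\sigma(s)+\be$ and $\by'=\sigma(t)+\be'$, where $\|\be\|,\|\be'\|\le\rho$. The affine map
\[
f(u)=\sigma(u)+\be+\frac{u-s}{t-s}(\be'-\be),\qquad u\in[k,k+1],
\]
has $f(s)=\by$, $f(t)=\by'$ and $\|f(u)-\sigma(u)\|\le\rho+6m\rho\le\delta$. By~(i), $\by$ and $\by'$ therefore lie on a transition $f(k)\to f(k+1)$ whose ends have the labels of $\sigma(k)$ and $\sigma(k+1)$.

Taking $s=i/m$ and $t=(i+1)/m$ gives $\by\to\by'$ for points of consecutive balls. In particular, the balls lie in $\X$.

Next suppose that $s=i/m\in[k,k+\frac12)$. Since $m$ is odd, $t=s+1/(3m)$ is also less than $k+\frac12$. Take any $\by\in\Ball_\rho(\bz_i)$, and take $\by'=\sigma(t)$. Then $\by$ lies between $f(k)$ and $\by'$, which both have the label $L(\sigma(k))$ by (i) and~(ii). No proposition changes twice along a transition, so $L(\by)=L(\sigma(k))$. The case $i/m\in(k+\frac12,k+1]$ is symmetric.

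Finally, each ball is convex, lies in $\X$ and has a constant label, so any two of its points are joined by a transition.
\end{IEEEproof}

Consequently, if $(\bz,q)\to_P(\bz',q')$ is a step of a grid path, then all $\by\in\Ball_\rho(\bz)$ and $\by'\in\Ball_\rho(\bz')$ satisfy
\begin{equation}\label{eq:step}
\begin{gathered}
(\by,q)\to_P(\by',q'),\\
\|\by-\by'\|\le\|\bz-\bz'\|+2\rho\le(\Lambda+2\beta)/m.
\end{gathered}
\end{equation}
The next lemma is the only probability estimate that we need.

\begin{lem}\label{lem:prob}
Let $n\ge4$ satisfy $r(n)\ge(\Lambda+2\beta)/m$, and put $p=\lambda\zeta\rho^D$. Let $(\bu_0,q_0),\dots,(\bu_M,q_M)$ be a grid path of length $l$, and grow a tree from any root in $\Ball_\rho(\bu_0)\times\{q_0\}$. Except with probability at most $2^Me^{-np/2}$, after $n$ iterations the tree has a node in $\Ball_\rho(\bu_M)\times\{q_M\}$ with $\Cost$ at most $l+2\rho M$.
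\end{lem}
\begin{IEEEproof}
We keep one node $(\by_j,q_j)$ marked, with $\by_j\in\Ball_\rho(\bu_j)$. Initially $j=0$ and the root is marked. While $j<M$, call an iteration a \emph{hit} if its first sample $\xr$ lies in $\Ball_\rho(\bu_{j+1})$. Given the past, this has probability at least $p$.

Consider a hit among the first $n$ iterations. By~\eqref{eq:step}, $\|\xr-\by_j\|\le r(n)\le\eta$. The nearest position is no farther away than $\by_j$, so $\xn=\xr$. The marked node is collected in step~3: either the tree has a single position, which is then the nearest, or it has $\nu\in[2,n]$ positions and $r(\nu)\ge r(n)$. By~\eqref{eq:step}, step~4 adds $(\xr,q_{j+1})$ with $\Cost$ at most
\[
\Cost(\by_j,q_j)+\|\bu_{j+1}-\bu_j\|+2\rho.
\]
Move the mark to this node and increase $j$. Since $\Cost$ never increases, $M$ hits produce the required node.

Let $Z=2^{M-j}$ while $j<M$, and $Z=0$ once $j=M$. A hit at least halves $Z$, and other iterations leave it unchanged. After $n$ iterations, Markov's inequality gives
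\[
\mathbb{P}(j<M)\le\mathbb{E}Z\le2^M(1-p/2)^n\le2^Me^{-np/2},
\]
as claimed.
\end{IEEEproof}

\begin{prop}\label{prop:main}
Suppose that, for all large odd $m$, some grid plan costs at most $\bar J$. Then for every $\epsilon>0$ there is $c>0$ such that $\mathbb{P}(J_n>\bar J+\epsilon)\le2\exp(-c\,n^{1/(D+1)})$ for all large $n$.
\end{prop}
\begin{IEEEproof}
Set
\[
\beta=\min\Big\{\frac\delta7,\frac\epsilon{2C}\Big\},\qquad\theta=\Big(\frac{\lambda\zeta\beta^D}{4C}\Big)^{\frac1{D+1}},
\]
and let $m$ be the largest odd integer not exceeding $\theta n^{1/(D+1)}$. By~\eqref{eq:r}, $m\,r(n)\sim\theta\gamma(\log n)^{1/(D+1)}\to\infty$, so Lemma~\ref{lem:prob} applies for large $n$. Also $np=\lambda\zeta\beta^Dn/m^D\ge4Cm$. For a grid path with at most $Cm$ steps, the exceptional probability is thus at most $2^{Cm}e^{-2Cm}\le e^{-Cm}$.

Take a grid plan of cost at most $\bar J$, and apply Lemma~\ref{lem:prob} to its prefix. This gives an accepting node $q_P$ of the prefix tree. It lies within $\rho$ of the start of the suffix and has the same NBA state. Conditionally on the prefix tree, apply the lemma to the suffix tree rooted at $q_P$ and to the suffix without its last step. By~\eqref{eq:step} for that last step, the resulting node has a PBA transition to $q_P$, and so closes a cycle.

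The prefix and the cycle obtained in this way each exceed those of the grid plan in length by at most $2\rho Cm=2\beta C\le\epsilon$. Both nodes and their $\Cost$ bounds persist under larger budgets. Hence $J_n\le\bar J+\epsilon$ except with probability at most $2e^{-Cm}$, and we may take $c=C\theta/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:comp}]
Let $\sigma$ be a stable route that satisfies $\phi$, and let $m$ be odd. By~(ii), the word $L(\bz_0)L(\bz_1)\cdots$ arises from $L(\sigma(0))L(\sigma(1))\cdots$ by repeating letters. It therefore has an accepting run $q_0q_1\cdots$. The infinite grid path $(\bz_i,q_i)_{i\ge0}$ takes finitely many values, so it visits some accepting product state twice. This gives a grid plan, which costs at most $Cm\cdot\Lambda/m=C\Lambda$ once its loops are deleted. By Proposition~\ref{prop:main}, $\mathbb{P}(J_n<\infty)\to1$. Hence almost surely some $J_n$ is finite.
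\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
Let $\sigma$ be robust and $m$ odd, and take a plan as in~(iii) with $h<1/m$. Round each time $t_j$ to the nearest multiple $\hat t_j$ of $1/m$, breaking ties downwards unless that changes the label.

Rounding preserves labels. Indeed, by~(ii) the label changes only at half-integers, where it agrees with one of the two sides, and half-integers are ties because $m$ is odd. Moreover, consecutive rounded times differ by $0$ or $1/m$, and
\[
\lfloor T\rfloor\le\hat t_a\le T+2/m,\qquad\hat t_b=\hat t_a+S.
\]
The positions $\sigma(\hat t_j)$, paired with the original NBA states, thus form a grid plan of cost at most $J(\sigma)+2\Lambda/m$. Proposition~\ref{prop:main}, with $\bar J=J(\sigma)+\epsilon/2$ and $\epsilon/2$ in place of $\epsilon$, gives~\eqref{eq:rate}.

Under Assumption~\ref{asmp:rob}, it follows that $\mathbb{P}(J_n>J^*+\epsilon)\to0$ for every $\epsilon>0$. Since $J_n$ is nonincreasing and at least $J^*$, it converges to $J^*$ almost surely. The cost of the output lies between $J^*$ and $J_n$ for $n=\min\{\npre,\nsuf\}$, so it converges too. When $J^*>0$, this implies~\eqref{eq:opt}.\hfill\IEEEQED

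\section{Proof of Corollary~\ref{cor:bias}}\label{app:bias}
The grid plans constructed above do not depend on the sampler. It therefore suffices to show that $\mathbb{P}(J_n>\bar J+\epsilon)\to0$ under the hypothesis of Proposition~\ref{prop:main}. Choose $\beta$ as there. Fix one odd $m$, independent of $n$, for which the grid plan exists and $(\Lambda+2\beta)/m\le\eta$.

In the proof of Lemma~\ref{lem:prob}, let a hit also require that the marked node is the selected one. Steering from that node gives $\xn=\xr$, and the node is collected in step~3 whatever the radius. So a hit moves the mark as before.

Before iteration $t$ the tree has at most $t|\Qb|$ nodes. By Assumption~\ref{asmp:bias}, a hit then has conditional probability at least $p'/t$, where $p'=\lambda'\zeta\rho^D/|\Qb|$. The exceptional probability in Lemma~\ref{lem:prob} is now at most
\[
2^{Cm}\prod_{t=1}^n\Big(1-\frac{p'}{2t}\Big)\le2^{Cm}n^{-p'/2},
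\]
which tends to zero. Applying this to the prefix tree and then to the suffix tree, as in Proposition~\ref{prop:main}, gives $\mathbb{P}(J_n>\bar J+\epsilon)\le2^{Cm+1}n^{-p'/2}\to0$.\hfill\IEEEQED

\end{document}
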